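# The Pearson IV–NEF-CHS distribution: Infinite divisibility and the role of the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the predictive law for convolved hyperbolic secant sampling under a Pearson IV prior is infinitely divisible for all parameter values, and we find its Lévy measure. We also show that, for sample size $n$, all priors whose natural parameter lies in a given interval of length $\ell>0$ yield infinitely divisible predictive laws if and only if $n\le\min(2,\pi/\ell)$.

*Keywords:* Pearson IV distribution, Meixner distribution, Predictive distribution, Infinite divisibility, Mixtures, Thorin's class, Majorization.

*2010 Mathematics Subject Classification:* 60E07, 62E10, 30C15.

## 1. The Pearson IV–NEF-CHS distribution

One of the six natural exponential families of Morris [15] is generated by the convolved hyperbolic secant law. For $\mu\in\mathbb R$ and a real sample size $n>0$, the NEF-CHS$(\mu,n)$ density is

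$$
\frac{2^{n-2}}{\pi\Gamma(n)}\left|\Gamma\left(\frac{n+iy}{2}\right)\right|^2\frac{e^{y\arctan\mu}}{(1+\mu^2)^{n/2}},\qquad y\in\mathbb R,
$$

and the natural parameter is $\arctan\mu$. Let $\mu$ be random, and call its law the prior. We write $Y_n$ for a random variable that is NEF-CHS$(\mu,n)$ given $\mu$. The conjugate prior is the Pearson IV law, with density

$$
h(x)\propto\frac{e^{s\arctan x}}{(1+x^2)^a},\qquad a>1/2,\ s\in\mathbb R. \tag{1}
$$

Devroye and Hill [4] show how to simulate this model, and name the resulting law of $Y_n$ the Pearson IV–NEF-CHS distribution. Its density is proportional to

$$
\left|\frac{\Gamma\left(\frac{n+iy}{2}\right)}{\Gamma\left(a+\frac{n+i(y+s)}{2}\right)}\right|^2. \tag{2}
$$

Given $\mu$, one can split $Y_n$ into any number of i.i.d. pieces. These pieces share $\mu$, so mixing makes them dependent. We ask whether $Y_n$ is infinitely divisible nevertheless, and how much the answer owes to the choice of prior.

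An infinitely divisible law is in *Thorin's class* if it has a Lévy density whose product with $|y|$ is completely monotone in $|y|$ on each half-line (Bondesson [1]). Such laws are self-decomposable, and hence unimodal (Yamazato [20]).

**Theorem 1.** *For all $a>1/2$, $s\in\mathbb R$ and $n>0$, the law (2) is infinitely divisible and belongs to Thorin's class. It has no Gaussian part, and its Lévy density is*

$$
\frac{n}{2y\sinh(\pi y/2)}\int_{\mathbb R}e^{y\arctan x}\,r(x)\,dx,
$$

*where $r$ is the probability density proportional to*

$$
\frac{e^{s\arctan x}}{(1+x^2)^{a+n}}\left|{}_2F_1\left(n,\,n+2a-1;\,n+a+\frac{is}{2};\,\frac{1+ix}{2}\right)\right|^{-2}.
$$

**Theorem 2.** *Let $n>0$, let $S\subseteq\mathbb R$ be a Borel set with at least two points, and let $\ell$ be the diameter of $\arctan(S)$. Then $Y_n$ is infinitely divisible for every prior on $S$ if and only if*

$$
n\le 2\quad\text{and}\quad n\ell\le\pi. \tag{3}
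$$

*If (3) holds, the prior is on $S$, and $c=\mathbb E\{(1-i\mu)^{-n}\}\ne0$, then $Y_n$ is distributed as the sum of a NEF-CHS$(\mu^*,n)$ variable and an independent compound Poisson variable, where $\mu^*=\tan(\operatorname{Arg}(c)/n)$.*

Section 2 reduces both problems to the factorization of a Stieltjes transform. Theorem 1 is proved in Section 3, and Theorem 2 in Sections 4 through 8. The main step is an inequality for the zeros of the transform (Lemma 5).

**Remark 1.** RELATED LAWS. For $a=1$ and $s=0$, (2) is a Cauchy density; this joint law is studied by Holtz [8]. For integer $a$ and $s=0$, it is a normalized product of Cauchy densities. The infinite divisibility of such products was investigated by Takano (see Takano and Okazaki [18]), and we claim no novelty for it. As for the prior, Grosswald [7] proved that the Student-t law is infinitely divisible, and Kloster [11] recently placed all Pearson IV laws in Thorin's class. Remark 4 relates Theorem 1 to his work. $\square$

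**Remark 2.** GAMMA MIXTURES. Let $G_n$ be gamma$(n)$ and independent of $W\ge0$. The Goldie–Steutel theorem says that $G_1W$ is infinitely divisible [5, 17]. Steutel conjectured the same for $G_2W$, and Kristiansen [12] proved it. These are the closest precedents for Theorem 2, and both follow from it. Indeed, take $\mu=tW$, so that $\ell\le\pi/2$. By (4) below, $Y_n/t\to G_nW$ in law as $t\to\infty$. The condition $n\ell\le\pi$ is invisible in this limit.

We borrow from that literature the plan of factoring the transform of a finite mixture and comparing its zeros with its poles, but we do not use Kristiansen's theorem. $\square$

## 2. The characteristic function

The NEF-CHS$(x,n)$ law has characteristic function $e^{n\psi_x(u)}$, where

$$
e^{-\psi_x(u)}=\cosh u-ix\sinh u \tag{4}
$$

and, with $\theta=\arctan x$,

$$
\begin{aligned}
\psi_x(u)&=\log\cos\theta-\log\cos(\theta+iu)\\
&=iux+\int_{\mathbb R}\left(e^{iuy}-1-iuy\right)\frac{e^{\theta y}}{2y\sinh(\pi y/2)}\,dy
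\end{aligned} \tag{5}
$$

(see, e.g., Grigelionis [6]). Both lines of (5) are analytic in the strip $|\operatorname{Re}\theta|<\pi/2$, which the tangent maps onto

$$
\Omega=\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge1\}.
$$

Thus (5) defines $\psi_x$ for all $x\in\Omega$, and (4) remains valid.

Let $\mathbb C^+$ be the open upper half-plane. Powers and logarithms are principal, and are extended to $\mathbb R$ from above. Define

$$
\varphi(u)=\mathbb E\{e^{iuY_n}\},\qquad f_n(z)=\mathbb E\{(z-\mu)^{-n}\},\quad z\in\mathbb C^+.
$$

Then $f_n'=-nf_{n+1}$, and $(it)^nf_n(it)\to1$ as $t\to\infty$ by dominated convergence.

**Lemma 1.** *Let $z_1,\dots,z_J\in\Omega$, and let $\tau$ be a finite signed measure on $\mathbb R$ of mass $n+2J$ with $\int\log(1+|x|)\,|\tau|(dx)<\infty$. If*

$$
f_n(z)=\prod_{j=1}^J(z-z_j)(z-\bar z_j)\,\exp\left(-\int\log(z-x)\,\tau(dx)\right), \tag{6}
$$

*then*

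$$
\varphi=\exp\left(\int\psi_x\,\tau(dx)-\sum_{j=1}^J\left(\psi_{z_j}+\psi_{\bar z_j}\right)\right).
$$

*Proof.* For $u<0$, set $z=-i\coth u$ and $b=-i/\sinh u$. By (4), $z-x=be^{-\psi_x(u)}$ for $x\in\Omega$. For real $x$, we also have $\log(z-x)=\log b-\psi_x(u)$. Hence $\varphi(u)=b^nf_n(z)$, and the powers of $b$ cancel when (6) is substituted. The case $u>0$ follows by conjugation. $\square$

**Lemma 2.** *Assume that $f_n\neq0$ and $\operatorname{Im}(f_n'/f_n)\ge0$ on $\mathbb C^+$. Then there is a probability measure $\rho$ with*

$$
-\frac{f_n'(z)}{nf_n(z)}=\int\frac{\rho(dx)}{z-x}. \tag{7}
$$

*The law of $Y_n$ is in Thorin's class, has no Gaussian part, and has Lévy density*

$$
\frac{n}{2y\sinh(\pi y/2)}\int e^{y\arctan x}\rho(dx).
$$

*Proof.* The left side of (7) equals $f_{n+1}/f_n$. It has nonpositive imaginary part and is asymptotic to $1/z$ along the imaginary axis, so Nevanlinna's representation gives (7). Integrating from $it$ to $z$ yields

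$$
f_n(z)=(it)^nf_n(it)\exp\left(-n\int\big[\log(z-x)-\log(1+ix/t)\big]\rho(dx)\right).
$$

Take absolute values at $z=i$ and let $t\to\infty$. Since $f_n(i)\ne0$, monotone convergence shows that $\int\log(1+x^2)\rho(dx)<\infty$. Dominated convergence then gives (6) with $J=0$ and $\tau=n\rho$. By Lemma 1,

$$
\varphi=\exp\left(n\int\psi_x\,\rho(dx)\right). \tag{8}
$$

Restricting this integral to $[-t,t]$ gives, by (5), infinitely divisible characteristic functions. They tend to $\varphi$, and their Lévy densities increase to the stated one. Thus $\varphi$ is infinitely divisible with that Lévy density [16, Theorem 8.7]. There is no Gaussian part, because $|\psi_x(u)|\le|u|+\log(1+|x|)+\pi/2$. Complete monotonicity follows from

$$
\frac{e^{\theta y}}{2\sinh(\pi|y|/2)}=\sum_{k\ge0}e^{\theta y-(k+1/2)\pi|y|},\qquad|\theta|<\pi/2.\qquad\square
$$

## 3. The Pearson IV prior

Let $\mu$ have density (1), so that $((1+x^2)h)'=(s-2(a-1)x)h$. Integrate this identity against $(z-x)^{-n-1}$. The boundary terms vanish because $n+2a>1$, and we obtain

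$$
\mathbb E\left\{\frac{(n+1)(1+\mu^2)}{(z-\mu)^{n+2}}+\frac{s-2(a-1)\mu}{(z-\mu)^{n+1}}\right\}=0.
$$

Expanding the numerators in powers of $z-\mu$ gives

$$
(1+z^2)f_n''+\big(2(n+a)z-s\big)f_n'+n(n+2a-1)f_n=0. \tag{9}
$$

The finite singular points of (9) are $\pm i$, so $f_n$ extends analytically to $\operatorname{Im}z>-1$. Infinity is a regular singular point, with exponents $n$ and $n+2a-1>n$. Since $(it)^nf_n(it)\to1$, it follows that

$$
z^nf_n(z)\to1\quad\text{as }|z|\to\infty,\ \operatorname{Im}z\ge0. \tag{10}
$$

*Proof of Theorem 1.* On $\mathbb R$, the real and imaginary parts of $f_n$ both solve (9). By Abel's formula for their Wronskian,

$$
\operatorname{Im}\left(f_n'(x)\overline{f_n(x)}\right)=\frac{C_n\,e^{s\arctan x}}{(1+x^2)^{a+n}} \tag{11}
$$

for a real constant $C_n$. If $C_n=0$, the two parts are linearly dependent, and (10) at $+\infty$ shows that $f_n$ is real on $\mathbb R$. Reflection then gives a nonzero entire function that vanishes at infinity, which is impossible. So $C_n\ne0$, and $f_n$ has no real zeros.

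Let $J_n$ be the number of zeros of $f_n$ in $\mathbb C^+$. By (10) and the argument principle, the argument of $f_n$ increases by $n\pi+2\pi J_n>0$ along $\mathbb R$. Hence $C_n>0$.

The function $f_{n+1}/f_n=-f_n'/(nf_n)$ therefore has negative imaginary part on $\mathbb R$. It is asymptotic to $1/x$ at both ends, so its argument increases by exactly $\pi$. This shows that $J_{n+1}=J_n$. For $0<n\le1$, we have $\operatorname{Im}f_n<0$ on $\mathbb C^+$, and so $J_n=0$. Thus $J_n=0$ for every $n>0$.

Now $\operatorname{Im}(f_n'/f_n)$ is harmonic on $\mathbb C^+$, positive on $\mathbb R$, and zero at infinity. It is therefore positive on $\mathbb C^+$, and Lemma 2 applies. By Stieltjes inversion, $\rho$ has density $\operatorname{Im}(f_n'/f_n)/(n\pi)$, which is (11) divided by $n\pi|f_n|^2$.

Finally, in the variable $(1+iz)/2$, (9) is the hypergeometric equation with the parameters given in the theorem. As $f_n$ is analytic at $z=i$, it is a constant multiple of that ${}_2F_1$. $\square$

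**Remark 3.** REFERENCES. The passage from the prior to $\rho$ is the Markov–Krein correspondence; see Cifarelli and Regazzini [3] and Kerov [10]. For the normal law, $\rho$ is the Askey–Wimp–Kerov law, whose density also has the squared modulus of a special function in its denominator. Further examples are in Mergny and Potters [14]. $\square$

**Remark 4.** PRIORS IN THORIN'S CLASS. Kloster's preprint [11, Corollary 1.1] shows that Thorin's class is closed under multiplication by an independent positive variable with a hyperbolically completely monotone density, such as $G_n$. Combined with Lemma 2, this extends the qualitative part of Theorem 1 to every prior in Thorin's class.

To see this, apply the closure property to $G_n(\mu-t)$ for real $t$. By the canonical representation of Thorin's class [1, Chapter 7], the function $w\mapsto\mathbb E\{(1-w(\mu-t))^{-n}\}$ has no zeros in the lower half-plane, and its logarithmic derivative has nonpositive imaginary part there. With $w=1/(z-t)$, this says that $f_n\ne0$ and

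$$
\operatorname{Im}\big(n(z-t)+(z-t)^2f_n'(z)/f_n(z)\big)\ge0.
$$

Dividing by $t^2$ and letting $t\to\infty$ gives the hypothesis of Lemma 2. Neither theorem relies on this remark. $\square$

## 4. Two-point priors

We first show that (3) is necessary. If it fails, then $\arctan(S)$ contains points $\theta_1<\theta_2$ with

$$
\pi/n<\max(\pi/2,\ \theta_2-\theta_1).
$$

Give $\tan\theta_1$ and $\tan\theta_2$ positive weights $p_1$ and $p_2$. In the strip $-\pi/2-\theta_1<\operatorname{Re}w<\pi/2-\theta_2$, we have

$$
\mathbb E\{e^{wY_n}\}=\sum_{k=1}^2p_k\left(\frac{\cos\theta_k}{\cos(\theta_k+w)}\right)^n.
$$

At $w=x+it$ with $t>0$, the arguments of the two terms differ by $n\Delta$, where

$$
\Delta=\arctan\big(\tan(\theta_2+x)\tanh t\big)-\arctan\big(\tan(\theta_1+x)\tanh t\big).
$$

This continuous function tends to $0$ as $t\downarrow0$, and to $\theta_2-\theta_1$ as $t\to\infty$. It tends to $\pi/2$ if first $x\uparrow\pi/2-\theta_2$ and then $t\downarrow0$. Hence $\Delta=\pi/n$ at some $w$ in the strip.

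Choose the weights so that the two terms have the same modulus at this $w$. Then $\mathbb E\{e^{wY_n}\}=0$. The moment generating function of an infinitely divisible law has no zeros in its strip of convergence [16, Theorem 25.17], so $Y_n$ is not infinitely divisible.

## 5. The phases of a matrix

The material in this section is known; see Horn and Steinberg [9] and Wang, Chen, Khong and Qiu [19]. We include the short proof.

Let $M$ be a square complex matrix, $V$ a subspace of dimension $m$, and $I$ a closed interval of length less than $\pi$. Call $M$ *sectorial on $V$* if, for each nonzero $\xi\in V$, the number $\xi^*M\xi$ is nonzero and has an argument in $I$. Using that argument, define the phases and their sum by

$$
\alpha_j=\max_{\substack{W\subseteq V\\ \dim W=j}}\ \min_{0\ne\xi\in W}\arg(\xi^*M\xi),\qquad A(M,V)=\sum_{j=1}^m\alpha_j.
$$

**Lemma 3.** *Let $M$ be sectorial on $V$.*

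*(i) If the columns of $X$ form a basis of $V$, then $\det(X^*MX)\neq0$, and $A(M,V)$ is an argument of this determinant. It varies continuously with $M$ and $I$.*

*(ii) If $M$ is diagonal, with nonzero entries whose arguments lie in $I$, then $A(M,V)$ is at most the sum of the $m$ largest of these arguments.*

*(iii) If $I=[-\beta,0]$ and $M$ is sectorial on $V'\supseteq V$, then $A(M,V)\ge\max(-m\beta,\ A(M,V'))$.*

*Proof.* Let $\beta_0$ be the midpoint of $I$, and write $e^{-i\beta_0}X^*MX=P+iQ$ with $P$ and $Q$ Hermitian. Then $P$ is positive definite. Let $q_1\ge\dots\ge q_m$ be the eigenvalues of $P^{-1/2}QP^{-1/2}$. The Courant–Fischer theorem gives $\alpha_j=\beta_0+\arctan q_j$, while

$$
\det(X^*MX)=e^{im\beta_0}\det P\,\prod_j(1+iq_j).
$$

This proves (i). The same theorem shows that enlarging $V$ can only increase the $j$-th largest phase and decrease the $j$-th smallest. Enlarging $V$ to the whole space gives (ii). Enlarging it to $V'$ gives (iii), since all phases lie in $[-\beta,0]$. $\square$

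## 6. Factorization for finite priors

Let the prior have weights $p_k>0$ at $\lambda_1<\dots<\lambda_N$, where $N\ge2$. Put $\theta_k=\arctan\lambda_k$, and call the intervals $(\lambda_k,\lambda_{k+1})$ gaps. Assume that $0<n<2$ and $n\ne1$, and set

$$
(\epsilon,J)=\begin{cases}(-n,\ 0)&\text{if }n<1,\\(2-n,\ N-1)&\text{if }n>1.\end{cases}
$$

In both cases, $|\epsilon|<1$ and $e^{-in\pi}=e^{i\epsilon\pi}$. The function

$$
D(z)=f_n(z)\prod_k(z-\lambda_k)^n=\sum_kp_k\prod_{l\ne k}(z-\lambda_l)^n
$$

is continuous on the closed upper half-plane, and $D(\lambda_k)\ne0$. In the $k$-th gap, $f_n=L+e^{i\epsilon\pi}R$, where

$$
L(x)=\sum_{l\le k}p_l|x-\lambda_l|^{-n},\qquad R(x)=\sum_{l>k}p_l|x-\lambda_l|^{-n}.
$$

The ratio $R/L$ increases from $0$ to $\infty$. So $D$ has no real zeros, and its argument changes monotonically by $\epsilon\pi$ across each gap. The argument is constant on each of the two outer half-lines. Taking it to be zero for $x\ge\lambda_N$, we can write

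$$
\arg D(x)=-\pi\,\sigma((x,\infty)), \tag{12}
$$

where $\sigma$ is a nonatomic measure of constant sign on $[\lambda_1,\lambda_N]$ that gives mass $\epsilon$ to each gap.

**Lemma 4.** *The function $f_n$ has exactly $J$ zeros $z_1,\dots,z_J$ in $\mathbb C^+$, counted with multiplicity, and the identity (6) holds with $\tau=n\sum_k\delta_{\lambda_k}+\sigma$.*

*Proof.* Since $D(z)\sim z^{n(N-1)}$ at infinity, (12) and the argument principle give $(n+\epsilon)(N-1)/2=J$ zeros.

The quotient $D(z)/\prod_j(z-z_j)(z-\bar z_j)$ has no zeros in the closed half-plane and is asymptotic to $z^{-\epsilon(N-1)}$. Its argument is a bounded harmonic function with boundary values (12), and hence equals $-\int\arg(z-x)\,\sigma(dx)$. So the quotient is a constant multiple of $\exp(-\int\log(z-x)\,\sigma(dx))$. The behavior at infinity shows that the constant is one. $\square$

## 7. Bounding the arctan-mapped zeros

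We keep the finite prior of Section 6 and assume that

$$
1<n<2,\qquad n(\theta_N-\theta_1)<\pi. \tag{13}
$$

Define $M(z)=\operatorname{diag}((z-\lambda_k)^n)$. For $t\ge1$, the diagonal entries of $M(it)$ have arguments

$$
n\big(\pi/2+\arctan(\lambda_k/t)\big). \tag{14}
$$

Their spread is at most $n(\theta_N-\theta_1)$ if $\lambda_1\le0\le\lambda_N$, and less than $n\pi/2$ otherwise. In either case it is less than $\pi$. Thus $M(it)$ is sectorial on $\mathbb C^N$, with $I$ the interval spanned by (14), and $f_n(it)\ne0$. In particular, all the zeros $z_j$ lie in $\Omega$, and we may define

$$
\vartheta_j=\operatorname{Re}\arctan z_j\in(-\pi/2,\pi/2).
$$

**Lemma 5.** *Assume (13), and let $z_1,\dots,z_m$ be any $m\ge1$ distinct zeros of $f_n$ in $\mathbb C^+$. Let $\sigma_m$ be the restriction of $\sigma$ to the $m$ rightmost gaps. Then*

$$
2\sum_{j=1}^m\vartheta_j\le n\sum_{k=N-m+1}^N\theta_k+\int\arctan x\ \sigma_m(dx). \tag{15}
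$$

*Proof.* We build a matrix function that is singular at these zeros, divide the zeros out, and compare arguments of determinants at $z=i$.

*Dividing out the zeros.* Let $v$ be the unit vector with entries $\sqrt{p_k}$. Let $X$ be the $N\times m$ matrix with entries

$$
X_{kj}=\sqrt{p_k}\,(z_j-\lambda_k)^{-n},
$$

and let $V$ be its column space. The equations $f_n(z_j)=0$ say that $V\subseteq v^\perp$. Since $M(z_j)$ maps the $j$-th column of $X$ to $v$, the $j$-th column of $X^*M(z)X$ vanishes at $z=z_j$. With $Z=\operatorname{diag}(z_1,\dots,z_m)$, the function

$$
K(z)=(z-Z^*)^{-1}X^*M(z)X\,(z-Z)^{-1}
$$

is therefore analytic on $\mathbb C^+$ and continuous up to $\mathbb R$. It is bounded, because

$$
K(z)=z^{-\epsilon}\big(X^*X+o(1)\big)\quad\text{as }|z|\to\infty. \tag{16}
$$

*The quotient is sectorial.* Let $\Sigma$ be the closed convex cone $\{te^{i\alpha}:t\ge0,\ -\epsilon\pi\le\alpha\le0\}$. For real $x$, the entries of $M(x)$ lie in $\Sigma$. For $0\ne\xi\in\mathbb C^m$, we have

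$$
\xi^*K(x)\xi=\eta^*M(x)\eta\in\Sigma,\qquad\text{where }\eta=X(x-Z)^{-1}\xi. \tag{17}
$$

The first coordinate of $\eta$ is $\sum_jX_{1j}\xi_j/(x-z_j)$, which is a nonzero rational function because the $z_j$ are distinct. So (17) is nonzero for all but finitely many $x$. By Poisson's formula, $\xi^*K(z)\xi\in\Sigma\setminus\{0\}$ for every $z\in\mathbb C^+$. In particular, $K(i)$ is invertible, and so $\dim V=m$.

For real $x$, at most one diagonal entry of $M(x)$ vanishes, and $v^\perp$ contains no coordinate vector. Hence $M(x)$ is sectorial on $v^\perp$, with $I=[-\epsilon\pi,0]$. By (17), $K(x)$ is sectorial on $\mathbb C^m$. Lemma 3(i) now shows that

$$
\Psi(z)=A(K(z),\mathbb C^m)
$$

is a bounded continuous argument of $\det K(z)$ on the closed half-plane. It is thus harmonic on $\mathbb C^+$. By (17), its boundary values are $\Psi(x)=A(M(x),V)$.

*The real axis.* Let the columns of $U$ be an orthonormal basis of $v^\perp$. By Cramer's rule,

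$$
\det(U^*M(x)U)=\det M(x)\cdot v^*M(x)^{-1}v=D(x)
$$

away from the $\lambda_k$, and the outer terms agree everywhere by continuity. So $A(M(x),v^\perp)$ is a continuous argument of $D(x)$ that vanishes for $x>\lambda_N$, and it must equal (12). Lemma 3(iii) gives

$$
\Psi(x)\ge-\pi\min\big(m\epsilon,\ \sigma((x,\infty))\big)=-\pi\,\sigma_m((x,\infty)).
$$

By Poisson's formula and Fubini's theorem,

$$
-\Psi(i)\le\int\frac{\sigma_m((x,\infty))}{1+x^2}\,dx=\frac{m\epsilon\pi}{2}+\int\arctan x\ \sigma_m(dx). \tag{18}
$$

*The imaginary axis.* For $t\ge1$,

$$
\det(X^*M(it)X)=\det K(it)\prod_{j=1}^m(it-z_j)(it-\bar z_j).
$$

The $j$-th factor equals $-t^2(1+iz_j/t)\,\overline{(1-iz_j/t)}$. It has the argument $\pi+2\operatorname{Re}\arctan(z_j/t)$, which is continuous in $t$ because $z_j/t\in\Omega$. Therefore

$$
A(M(it),V)-\Psi(it)-m\pi-2\sum_{j=1}^m\operatorname{Re}\arctan(z_j/t)
$$

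is continuous on $[1,\infty)$ and takes values in $2\pi\mathbb Z$. By (14) and (16), its limit at infinity is $mn\pi/2+m\epsilon\pi/2-m\pi=0$. So it vanishes at $t=1$:

$$
2\sum_{j=1}^m\vartheta_j=A(M(i),V)-\Psi(i)-m\pi.
$$

Lemma 3(ii) bounds $A(M(i),V)$ by $mn\pi/2+n\sum_{k>N-m}\theta_k$. Combining this with (18) and $n+\epsilon=2$ proves (15). $\square$

## 8. Putting the pieces together

**Lemma 6.** *Let the prior be as in Section 6. Assume either that $n<1$, or that (13) holds and the zeros of $f_n$ in $\mathbb C^+$ are simple. Then $\varphi\,e^{-n\psi_x}$ is an infinitely divisible characteristic function for some real $x$.*

*Proof.* Let $\tilde\sigma$ be the image of $\sigma$ under the arctangent. The signed measure

$$
\kappa=n\sum_{k=1}^N\delta_{\theta_k}+\tilde\sigma-2\sum_{j=1}^J\delta_{\vartheta_j}
$$

has mass $n$ and compact support in $(-\pi/2,\pi/2)$. We claim that for every real $\omega$,

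$$
\int(\theta-\omega)_+\,\kappa(d\theta)\ge0,\qquad\int(\omega-\theta)_+\,\kappa(d\theta)\ge0. \tag{19}
$$

For $n<1$, match the mass $-n$ of each gap with the atom at its right endpoint for the first inequality, and at its left endpoint for the second.

For $n>1$, let $m$ be the number of zeros with $\vartheta_j>\omega$. The first inequality is clear if $m=0$. Otherwise it follows by applying Lemma 5 to these zeros and subtracting $2m\omega=(nm+\epsilon m)\omega$ from both sides of (15). Replacing $\mu$ by $-\mu$ turns $f_n(z)$ into $e^{-in\pi}\overline{f_n(-\bar z)}$, and so reflects $\kappa$. This gives the second inequality.

Put $\bar\theta=n^{-1}\int\theta\,\kappa(d\theta)$. For $\Phi(\theta)=e^{\theta y}$, Taylor's formula reads

$$
\begin{aligned}
\Phi(\theta)={}&\Phi(\bar\theta)+\Phi'(\bar\theta)(\theta-\bar\theta)\\
&+\int_{\bar\theta}^\infty\Phi''(\omega)(\theta-\omega)_+\,d\omega+\int_{-\infty}^{\bar\theta}\Phi''(\omega)(\omega-\theta)_+\,d\omega.
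\end{aligned}
$$

Integrating against $\kappa$ and using (19), we get $\int e^{\theta y}\kappa(d\theta)\ge ne^{\bar\theta y}$ for all real $y$. Letting $y\to\pm\infty$ shows that $|\bar\theta|<\pi/2$.

By Lemmas 1 and 4 and by (5), $\varphi$ has the Lévy–Khintchine form with a real drift and density $g(y)/(2y\sinh(\pi y/2))$, where

$$
\begin{aligned}
g(y)&=n\sum_ke^{\theta_ky}+\int e^{\theta y}\,\tilde\sigma(d\theta)-2\sum_j\operatorname{Re}\,e^{y\arctan z_j}\\
&\ge\int e^{\theta y}\,\kappa(d\theta)\ \ge\ ne^{\bar\theta y}.
\end{aligned}
$$

This density remains nonnegative after we subtract the Lévy density of NEF-CHS$(\tan\bar\theta,n)$. So $x=\tan\bar\theta$ has the required property. $\square$

*Proof of Theorem 2.* Necessity was shown in Section 4. Assume (3), and approximate the prior weakly by finite priors on $S$ with at least two atoms, indexed by $q$. Choose $n_q\uparrow n$ with $n_q<n$ and $n_q\ne1$. Then (13) holds whenever $n_q>1$.

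We may assume that the zeros are simple. Indeed, with $p_2,\dots,p_N$ fixed, a multiple zero occurs only if $-p_1$ is a critical value of the nonconstant analytic function

$$
\sum_{k\ge2}p_k(z-\lambda_1)^{n_q}(z-\lambda_k)^{-n_q}.
$$

There are only countably many such values, so it suffices to perturb $p_1$ slightly and renormalize.

The corresponding characteristic functions $\varphi_q$ tend to $\varphi$. By Lemma 6, $\varphi_q=\exp(n_q\psi_{x_q})\,\chi_q$ with $\chi_q$ infinitely divisible. The $x_q$ are bounded, since otherwise (4) would force $\varphi(u)=0$ for all $u\ne0$. Along a subsequence, $x_q$ tends to some $x$, and $\chi_q$ tends to the continuous function $\chi=\varphi\,e^{-n\psi_x}$. Hence $\chi$ is an infinitely divisible characteristic function, and so is $\varphi$.

Now let $c\ne0$. By (4),

$$
\chi(u)=(1-ix\tanh u)^n\,\mathbb E\{(1-i\mu\tanh u)^{-n}\}\to c(1-ix)^n\quad\text{as }u\to\infty.
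$$

Since $\chi$ has no zeros, $\log|\chi|$ is bounded. This excludes a Gaussian part. Averaging $-\log|\chi|$ over $[0,T]$ and applying Fatou's lemma shows that the Lévy measure is finite. So $\chi$ belongs to a compound Poisson law shifted by some $d$, and this law has an atom at $d$ of mass

$$
\lim_{T\to\infty}\frac1T\int_0^Te^{-iud}\chi(u)\,du>0.
$$

As $\chi$ has a limit at infinity, we must have $d=0$ and $c(1-ix)^n>0$. Thus $n\arctan x$ is an argument of $c$. It lies in $(-\pi,\pi)$, and therefore $x=\mu^*$. $\square$

The results can be listed by sample size.

(i) For $n\le1$, $Y_n$ is infinitely divisible under every prior.

(ii) For $1<n\le2$, it is infinitely divisible whenever $\arctan\mu$ stays in an interval of length $\pi/n$. This covers all priors on $[0,\infty)$ and all priors on $[-1,1]$. The length $\pi/n$ cannot be increased.

(iii) For $n>2$, any two points carry a prior under which $Y_n$ is not infinitely divisible.

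(iv) Under a Pearson IV prior, $Y_n$ is infinitely divisible for every $n$.

## 9. Consequences for the Bayesian model

Under the prior (1), the posterior given $Y_n=y$ is Pearson IV with parameters $(a+n/2,\,s+y)$. Theorem 1 therefore applies to the posterior predictive law as well as to the prior predictive law. Both are unimodal, so highest-density prediction regions are intervals, and the predictive check of Box [2] reduces to two tail probabilities. For a general prior on $S$, the posterior is again on $S$. The posterior predictive law is then infinitely divisible whenever the future sample size satisfies (3), whatever the size of the past sample.

The convolution powers of (2) are themselves predictive laws. For $t>0$, let $\mu_t$ be the mean of a Dirichlet process with parameter measure $nt\,r(x)\,dx$. This mean exists because $r$ has a finite logarithmic moment. The Cifarelli–Regazzini identity [3, 13] states that

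$$
\mathbb E\{(z-\mu_t)^{-nt}\}=\exp\left(-nt\int\log(z-x)\,r(x)\,dx\right),\qquad z\in\mathbb C^+.
$$

By Lemma 1 and (8), a variable that is NEF-CHS$(\mu_t,nt)$ given $\mu_t$ has characteristic function $\varphi^t$. Taking $t=1/k$ identifies the $k$ i.i.d. pieces sought in Section 1: each is a NEF-CHS observation of sample size $n/k$ whose mean parameter is its own independent copy of $\mu_{1/k}$.
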